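# On Sketches of Subpolynomial Size for the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coreset for the fuzzy $K$-means problem needs more than $K$ points. We show that far less memory suffices to learn the optimal cost. For a fixed fuzzifier and accuracy, one linear sketch of $n^{o(1)}$ bits determines the optimal fuzzy $K$-means cost for all $K$ at once, up to a factor $1+\epsilon$ in the cost and in $K$. Here $n$ bounds the number of points, their dimension and their coordinates. The sketch can be maintained in one pass over a stream of insertions and deletions. For the classical $K$-means problem, the same task requires $n^{1-\mathcal O(\epsilon)}$ bits.

## 1 Introduction

Fuzzy $K$-means, due to [Dunn, 1973] and [Bezdek et al., 1984], is a standard model of soft clustering. Before using it one has to choose $K$, and this choice rests on how the optimal cost falls as $K$ grows. We ask how much of a data set must be remembered to know this curve.

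### 1.1 Fuzzy $K$-Means Problem

Throughout, the fuzzifier $m>1$ is a fixed real number and $p:=2/(m-1)$.

**Definition 1 (Fuzzy $K$-means).** Let $X\subset\mathbb R^D$ consist of $N$ points. The cost of a multiset $C=\{c_1,\dots,c_K\}\subset\mathbb R^D$ of means is
$$\phi_X(C):=\min\sum_{x\in X}\sum_{k=1}^K r_{xk}^m\|x-c_k\|^2,$$
where the minimum is over memberships $r_{xk}\ge0$ with $\sum_k r_{xk}=1$. We write $\mathrm{OPT}_K$ for the least cost of at most $K$ means.

Inserting the optimal memberships (see [Bezdek et al., 1984]) gives
$$\phi_X(C)=\sum_{x\in X}\rho_C(x)^2,\qquad \rho_C(x):=\Big(\sum_{c\in C}\|x-c\|^{-p}\Big)^{-1/p},\tag{1}$$
with $\rho_C(x)=0$ for $x\in C$ and $\rho_\emptyset=\infty$.

### 1.2 Coresets and Sketches

[Blömer et al., 2016] gave the first coresets for this problem. Their final version has size $\mathcal O(\log N(\log\log N)^2\epsilon^{-3}DK^{4m-1})$ and can be maintained under insertions [Blömer et al., 2018]. If $N>K$, every coreset has more than $K$ points, since otherwise some solution has cost zero on it. So coresets cannot describe the whole cost curve in sublinear space.

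We use the dynamic streaming model of [Indyk, 2004]. The set $X\subset\{1,\dots,\Delta\}^D$ consists of distinct points, and a bound $n\ge\max\{N,D,\Delta\}$ is known. A *linear sketch* is a random linear function of the indicator vector of $X$. It can be updated under insertions and deletions, and sketches of disjoint sets can be added.

### 1.3 Relation to the $K$-Means Problem

Let $\mathrm{km}_X(C):=\sum_{x\in X}\min_{c\in C}\|x-c\|^2$, and let $\mathrm{km}_K$ be its minimum over $|C|\le K$.

**Lemma 2 ([Blömer et al., 2015]).** If $|C|=K$, then $K^{1-m}\,\mathrm{km}_X(C)\le\phi_X(C)\le\mathrm{km}_X(C)$.

The value $\mathrm{km}_K$ can be estimated in space $\mathrm{poly}(K,\log n,1/\epsilon)$ [Charikar and Waingarten, 2022]. Space that does not grow with the number of centers has been studied for facility location. In the plane, its cost can be estimated within $1+\epsilon$ in polylogarithmic space [Czumaj et al., 2013]. In high dimension, [Czumaj et al., 2022] obtain a constant factor in space $N^\delta$, for any fixed $\delta>0$, and show that a factor below $1.085$ needs $\Omega(\sqrt N)$ bits. These are the results closest to ours. We know of no earlier estimate of the fuzzy cost within $1+\epsilon$ in space $o(K)$.

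## 2 Our Contribution

Our main result is Theorem 6: in every dimension, the whole curve $K\mapsto\mathrm{OPT}_K$ has a linear sketch of size $n^{o(1)}$. This yields a one-pass $(1+\epsilon)$-approximation of the fuzzy cost with a price per cluster. We also show that the classical $K$-means problem has no such sketch, and that the slack in $K$ cannot be removed.

Section 3 reduces the dimension to a constant. Section 4 presents the sketch, and Section 5 contains the lower bounds. Hidden constants depend on $m$ and $\epsilon$. They are large, and we do not optimize them.

## 3 A Dimension Reduction for Fuzzy $K$-Means

It is convenient to treat the cost and the number of means symmetrically.

**Definition 3 (Value).** For a cost function $\psi$ on multisets of means, let $V[\psi]:=\min_C\max\{|C|,\psi(C)\}$. The *value* of $X$ is $V(X):=V[\phi_X]$.

We have $V(X/\sqrt\lambda)\le K$ if and only if $\mathrm{OPT}_K\le\lambda K$. Hence the values of the rescaled copies of $X$ describe the cost curve.

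**Theorem 4 (Dimension Reduction).** For every $\epsilon\in(0,1)$ there is a number $d=d(m,\epsilon)$ with the following property. Let $G$ be a $d\times D$ matrix of independent $\mathcal N(0,1/d)$ entries. For every finite $X\subset\mathbb R^D$, with probability at least $0.99$,
$$(1-\epsilon)V(X)\le V(GX)\le(1+\epsilon)V(X).$$

*Proof.* See Appendix B. ∎

The target dimension of [Blömer et al., 2016] grows with $N$, $D$ and $K$. For classical $K$-means it is $\mathcal O(\epsilon^{-2}\log(K/\epsilon))$ [Makarychev et al., 2019]. A constant suffices here for two reasons. The value allows slack in $K$, and by (1) at most $t^p$ means lie within distance $t\rho_C(x)$ of a point $x\notin C$.

## 4 A Sketch for Fuzzy $K$-Means

Let $s(n)$ stand for $2^{\mathcal O(\sqrt{\log n}\,(\log\log n)^{3/2})}=n^{o(1)}$.

**Theorem 5 (Sketch of the Value).** Fix $\epsilon\in(0,1)$, and let $n^{-m-1}\le\lambda\le n^5$. There is a linear sketch of $s(n)$ bits from which $V(X/\sqrt\lambda)$ can be estimated within a factor $1\pm\epsilon$ with probability at least $0.9$.

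*Proof.* See Appendix C. ∎

**Theorem 6 (Sketch of the Cost Curve).** Fix $\epsilon\in(0,1)$. There is a linear sketch of $s(n)$ bits that yields numbers $E_1,E_2,\dots$ such that, with probability at least $1-1/n$,
$$\mathrm{OPT}_{\lfloor(1+\epsilon)K\rfloor}\le E_K\le(1+\epsilon)\,\mathrm{OPT}_K\qquad\text{for all }K\ge1.$$
Including random seeds and working memory, the resulting one-pass algorithm uses $s(n)+D\cdot\mathrm{polylog}(n)$ bits. Each $E_K$ is computed in time polynomial in $n$.

*Proof.* See Appendix D. ∎

When clusters have a price, the two errors merge into one approximation factor.

**Corollary 7.** With the same probability, for every $\lambda>0$ the sketch yields a $(1+\epsilon)$-approximation of $\min_K(\mathrm{OPT}_K+\lambda K)$. It also yields a number of clusters that attains this minimum up to a factor $1+\epsilon$.

*Proof.* See Appendix D. ∎

The known estimators for facility location add up local contributions. A fuzzy cost is not local, even in the plane. A point may spread its membership evenly over $\log n$ distance scales, and a mean may serve points on as many scales. We deal with this in three steps.

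1. We sample points by percolation on a quadtree. A point sampled in this way can in turn sample from every cube that contains it, within the same pass.
2. With $\mathcal O(\log\log n)$ nested rounds of sampling, we compute weights of total size $\mathcal O(V(X))$ at which the costs of the points can be capped.
3. A martingale argument shows that, relative to these weights, every solution is essentially described by its numbers of means at constantly many levels of each quadtree path. The levels do not depend on the solution. Constantly many further rounds optimize these numbers.

## 5 Lower Bounds

**Theorem 8.** Consider one-pass algorithms for insertion-only streams that succeed with probability $2/3$.

1. Fix an integer $t\ge2$ and let $\epsilon=1/(40t+20)$. Computing, for a given $K$, a number between $\mathrm{km}_{\lfloor(1+\epsilon)K\rfloor}$ and $(1+\epsilon)\mathrm{km}_K$ needs $\Omega(N^{1-1/t})$ bits. This holds for $D=\mathcal O(\log N)$ and $\Delta=5$.
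2. Approximating $\mathrm{OPT}_K$ within a factor $2$ needs $\Omega(K)$ bits. This holds for $D=1$, $N=K+1$ and $\Delta=K^{\mathcal O(1)}$.

*Proof.* See Appendix E. ∎

We leave open whether $s(n)$ can be replaced by $\mathrm{polylog}(n)$.

## A Preliminaries

Let $B(x,r)$ be the closed ball around $x$. For a weight function $w$, let $w(U):=\sum_{y\in U}w(y)$. A multiset is a weight function with integer values. Put $\kappa(t):=\min\{1,t^p\}$, with $\kappa(r/0):=1$.

**Definition 9 (Soft Counts).** For $r,\pi>0$, let
$$A_w(x,r):=\sum_y w(y)\,\kappa\Big(\frac r{\|x-y\|}\Big),\qquad a_w(x,\pi):=\sum_y\min\{w(y),\pi\}\,\kappa\Big(\frac{\sqrt\pi}{\|x-y\|}\Big).$$
A positive weight function $w$ on a finite set $U$ is a *packing* if $a_w(x,w(x))\le3$ for all $x\in U$. It is a *cover* if $a_w(x,w(x))\ge1$ for all $x\in U$.

Let $\Xi\ge1$ be random with $\Pr[\Xi\ge t]=t^{-p}$. Then $A_w(x,r)=\mathbb E\,w(B(x,r\Xi))$.

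**Observation 10.**

1. If $r\ge r'+\|x-y\|$, then $A_w(x,r)\ge A_w(y,r')$ and $a_w(x,r^2)\ge a_w(y,r'^2)$.
2. We have $\rho_C(x)\le r$ if and only if $A_C(x,r)\ge1$. Hence $\rho_C$ is $1$-Lipschitz.
3. Every finite set has a weight function that is both a packing and a cover.

*Proof.* Part 1 follows from $B(y,r'\Xi)\subset B(x,r\Xi)$. In Part 2, both conditions hold if a mean lies in $B(x,r)$, and otherwise $A_C(x,r)=(r/\rho_C(x))^p$. For Part 3, raise all weights uniformly from $0$, in the manner of [Jain and Vazirani, 2001]. Stop raising $w(x)$ when $a_w(x,w(x))=1$. Later growth of other weights does not change this sum. ∎

**Lemma 11.** If $\omega$ is a packing on $U\subset X$, then
$$\sum_{x,y\in U}\omega(x)\omega(y)\,\kappa\Big(\frac{\sqrt{\omega(x)}}{\|x-y\|}\Big)\le6\,\omega(U)\qquad\text{and}\qquad\omega(U)\le c_1V(X),$$
where $c_1:=2+24\cdot3^p$.

*Proof.* Charge each pair to its heavier point. This bounds the double sum by $2\sum_x\omega(x)a_\omega(x,\omega(x))\le6\omega(U)$.

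Put $r_x=\sqrt{\omega(x)}$. By Markov's inequality, the points with $A_\omega(x,r_x)\le12$ carry at least half of the weight. Let $C$ attain $V(X)$. Among these points, those with $\rho_C(x)>r_x$ weigh at most $\phi_X(C)$ in total. Each of the others satisfies $A_\omega(x,3r_x)\le12\cdot3^pA_C(x,r_x)$. So it has a radius $s_x$ with
$$\omega(B(x,3s_x))\le12\cdot3^p\,C(B(x,s_x)).$$
By Vitali's covering lemma, there are disjoint balls $B(x,s_x)$ whose triples cover all such points. Hence these points weigh at most $12\cdot3^p|C|$. ∎

Let $c_0\ge c_1$ be a sufficiently large constant that depends only on $m$.

**Definition 12 (Surrogate Cost).** Weight functions $0<\omega\le w$ on $X$ form a *reference pair* if $\omega$ is a packing, $w(X)\le c_0V(X)$, and $a_w(x,2\omega(x))\ge1/2$ for all $x\in X$. For $R\ge1$, its *surrogate cost* is
$$\psi(C):=\sum_{x\in X}\omega(x)\,g\big(A_C(x,t_x)\big),\qquad t_x:=\frac{\sqrt{\omega(x)}}R,\qquad g(z):=\min\{R^2,R^{-2}z^{-2/p}\}.$$

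By Lemma 11, the function from Observation 10(3) forms a reference pair with itself. The two cases in the proof of Observation 10(2) give
$$\min\{\rho_C(x)^2,R^2\omega(x)\}\le\omega(x)\,g(A_C(x,t_x))\le\rho_C(x)^2+\omega(x)/R^2.\tag{2}$$
The function $g$ is nonincreasing, and $g$, $g'$ and $zg'(z)$ are bounded. So there is a constant $c_R$ with
$$g(z')\le g(z)+c_R\,\frac{(z-z')_+}{\max\{1,z\}}\qquad\text{for all }z,z'\ge0.\tag{3}$$
In particular, $g$ is $c_R$-Lipschitz.

**Lemma 13.** For every $\eta>0$ there is an $R=R(m,\eta)\ge\sqrt{c_0/\eta}$ such that every reference pair satisfies $|V[\psi]-V(X)|\le\eta V(X)$.

*Proof.* The upper bound on $V[\psi]$ follows from (2). For the lower bound, fix a small $\delta>0$. Put $r_x=\sqrt{2\omega(x)}$, and let
$$h_x:=\min\{r: r^2\,|X\cap B(x,r)|\ge1/\delta\}$$
be a radius in the style of [Mettu and Plaxton, 2003].

Let $t\ge2/\sqrt\delta$. If the points in $B(x,tr_x)$ contribute at least $1/4$ to $a_w(x,r_x^2)$, then $h_x\le tr_x$. Otherwise the remaining points contribute at least $1/4$, and so $A_w(x,tr_x)\ge t^p/4$.

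Let $S$ be a Poisson sample of intensity $\delta w$, and put $\sigma_x:=\min\{\rho_S(x),3h_x\}$. We have
$$\Pr[A_S(x,r)<1]\le e\cdot\mathbb E\,e^{-A_S(x,r)}\le\exp(1-\delta A_w(x,r)/2).$$
Thus $\Pr[\sigma_x>3tr_x]\le\exp(1-\delta t^p/8)$ in both cases. For $R$ large in terms of $m$ and $\delta$, integration gives $\mathbb E(\sigma_x^2-R^2\omega(x))_+\le\delta\omega(x)$. So we can fix $S$ with
$$|S|+\sum_x(\sigma_x^2-R^2\omega(x))_+\le2\delta w(X).$$

Let $C$ attain $V[\psi]$, and start with $C'=C\cup S$. By (2), the potential $\sum_x\min\{\rho_{C'}(x),3h_x\}^2$ is at most $\psi(C)+2\delta w(X)$. While some $x$ has $\rho_{C'}(x)>3h_x$, choose one with least $h_x$ and add it to $C'$.

Just before this step, every $y\in X\cap B(x,h_x)$ has $\rho_{C'}(y)>2h_x$. It also has $3h_y\ge2h_x$, by the choice of $x$. So its term falls from at least $4h_x^2$ to at most $h_x^2$, and the potential falls by at least $1/\delta$. At the end, the potential equals $\phi_X(C')$. Hence
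$$V(X)\le(1+\delta)\big(V[\psi]+2\delta c_0V(X)\big),$$
and a small enough $\delta$ gives the claim. ∎

## B Proof of Theorem 4

We use a qualitative form of the robust Kirszbraun theorem.

**Theorem 14 ([Makarychev et al., 2019], Theorem 5.2).** For every $\delta>0$ there is a $\theta>0$ with the following property. Let $F$ map a finite multiset $U\subset\mathbb R^d$ into $\mathbb R^D$. Suppose that each $u\in U$ has at most $\theta|U|$ partners $u'$ with $\|F(u)-F(u')\|>\|u-u'\|$. Then for every $c'\in\mathbb R^d$ there is a $c\in\mathbb R^D$ such that $\|F(u)-c\|\le(1+\delta)\|u-c'\|$ for all but $\delta|U|$ points $u$.

With a smaller $\theta$, this also holds for a weighted set in which the expanded pairs form at most a $\theta$-fraction of all pairs. To see this, discard the points that have more than a $\sqrt\theta$-fraction of such partners, and approximate the weights by multiplicities.

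*Proof of Theorem 4.* For a unit vector $u$ we have $\mathbb E\,|\|Gu\|^2-1|\le\sqrt{2/d}$. Projecting a solution that attains $V(X)$, and keeping its memberships, therefore gives the upper bound by Markov's inequality.

For the lower bound we use an energy estimate, as in the projection theorem of [Kaufman, 1968]. Take $\omega$ from Observation 10(3), and take $R$ and $\psi$ from Lemma 13 with $\eta=\epsilon/4$. Let $\delta>0$ be small in terms of $R$. Call a pair $x,y$ *bad* if $\|x-y\|>(1+\delta)\|Gx-Gy\|$, and let
$$\beta(x):=\sum_{y:\ x,y\text{ bad}}\omega(y)\,\kappa\Big(\frac{t_y}{\|Gx-Gy\|}\Big),\qquad e_d:=\mathbb E\Big[\|Gu\|^{-p};\ \|Gu\|<\tfrac1{1+\delta}\Big].$$
As $d\to\infty$, the moment $\mathbb E\|Gu\|^{-2p}$ stays bounded, so $e_d\to0$ by Cauchy–Schwarz. Lemma 11 gives $\mathbb E\sum_x\omega(x)\beta(x)\le6e_d\,\omega(X)$. Hence the set $X_0:=\{x:\beta(x)\le\sqrt{e_d}\}$ satisfies $\omega(X\setminus X_0)\le\delta\omega(X)$ with probability $0.995$, if $d$ is large.

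Let $C'$ attain $V(GX)$, and put $z_x:=A_{C'}(Gx,t_x)$. For $c'\in C'$, define weights on $X_0$ by
$$\nu_{c'}(x):=\frac{\omega(x)}{\max\{1,z_x\}}\,\kappa\Big(\frac{t_x}{\|Gx-c'\|}\Big).$$
Their totals $|\nu_{c'}|$ sum to at most $\omega(X)$. If $\|Gx-c'\|\le\|Gy-c'\|$, then $\|Gx-Gy\|\le2\|Gy-c'\|$, and so
$$\nu_{c'}(y)\le2^p\omega(y)\,\kappa(t_y/\|Gx-Gy\|).$$
Hence the bad pairs have product weight at most $2^{p+1}\sqrt{e_d}\,|\nu_{c'}|$.

If $|\nu_{c'}|\ge\delta$ and $d$ is large, Theorem 14 applies to the map $Gx\mapsto x/(1+\delta)$. It gives a point $c$ with $\|x-c\|\le(1+\delta)^2\|Gx-c'\|$ outside a set of weight $\delta|\nu_{c'}|$. If $|\nu_{c'}|<\delta$, take any $c$. The multiset $C$ of these points satisfies
$$\sum_{x\in X_0}\omega(x)\frac{(z_x-A_C(x,t_x))_+}{\max\{1,z_x\}}\le2p\delta\,\omega(X)+\delta\omega(X)+\delta|C'|.$$
Now use (3), and the right half of (2) in $\mathbb R^d$:
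$$\psi(C)\le\phi_{GX}(C')+\omega(X)/R^2+R^2\delta\omega(X)+c_R\delta\big((2p+1)\omega(X)+|C'|\big).$$
Since $|C|=|C'|$, a small $\delta$ gives $V[\psi]\le(1+\eta)V(GX)+2\eta V(X)$. Lemma 13 completes the proof. ∎

## C Proof of Theorem 5

### C.1 Preliminaries

We may assume that $n$ is large. Let $\eta$ be a small constant multiple of $\epsilon$, and take $R$ from Lemma 13. Let $X':=GX/\sqrt\lambda$, where $G$ comes from Theorem 4 with accuracy $\eta$.

All real numbers are kept to $\mathcal O(\log n)$ bits. This is harmless for $G$, because $\rho_C$ is $1$-Lipschitz and values are at least $1$. With probability $1-o(1)$, the points of $X'$ have norms at most $n^{\mathcal O(1)}$ and distances at least $n^{-\mathcal O(1)}$.

Take nested grids with a common random shift and side lengths $s_j=2^{-j}s_0$ for $0\le j\le T$. Here $s_0$ and $1/s_T$ are large polynomials in $n$, so $T=\Theta(\log n)$. With probability $1-o(1)$, the level-$0$ cube of the origin contains $X'$, and each level-$T$ cube contains at most one point.

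Ignore every point that, for some $j$, lies within distance $s_j/T^2$ of the boundary of its level-$j$ cube. Let $Y$ be the set of remaining points, and write $V:=V(Y)$.

**Claim 15.** With probability $1-o(1)$, we have $(1-3\eta)V(X')\le V\le V(X')$.

*Proof.* The upper bound holds because $Y\subset X'$. Take $\omega$ from Observation 10(3) for $X'$. Each point is ignored with probability $\mathcal O(1/T)$. So $R^2\omega(X'\setminus Y)\le\eta V(X')$ with probability $1-o(1)$. Then (2) gives $\psi(C)\le\phi_Y(C)+2\eta V(X')$ for all $C$, and Lemma 13 applies. ∎

From now on $G$ and the shift are fixed. The cubes that meet $Y$ are the *nodes* of a tree whose leaves are the points of $Y$. We identify a node with its set of points. Define the capacity
$$\mathrm{cap}(\pi,j):=\max\{1,(s_j^2/\pi)^{p/2}\}=1/\kappa(\sqrt\pi/s_j).$$
It is nonincreasing in both arguments. If $x,y\in Y$ have their lowest common ancestor at level $j<T$, then $\|x-y\|\ge s_j/(2T^2)$. Therefore
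$$\kappa(\sqrt\pi/\|x-y\|)\le(2T^2)^p/\mathrm{cap}(\pi,j).\tag{4}$$

The analysis uses rough weights $\mu$, defined by the following process. At time $\pi$, every active point has weight $\pi$, and initially all points are active. A level-$j$ node with an active point *fires* when its weight reaches $\mathrm{cap}(\pi,j)$. Its points then become inactive and keep their weights. A leaf can fire only at time $1$. The final weights satisfy $1/N\le\mu(x)\le1$. By considering the last active point of a node, we obtain
$$\mu(v)\le\mathrm{cap}(\mu(x),j)\qquad\text{for every level-$j$ node $v$ and every }x\in v.\tag{5}$$

**Claim 16.** Every $w\ge d\mu$ is a cover of $Y$, and $\mu(Y)\le\mathrm{polylog}(n)\,V$.

*Proof.* Let $x$ be made inactive by the level-$j$ node $v$. Then $\mu(v)=\mathrm{cap}(\mu(x),j)$. Every $y\in v$ has $\mu(y)\le\mu(x)$ and $\|x-y\|\le\sqrt d\,s_j$. So the points of $v$ contribute at least $1$ to $a_w(x,w(x))$.

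By (4) and (5), the function $\mu/(1+T(2T^2)^p)$ is a packing. Now apply Lemma 11. ∎

### C.2 Sampling by Percolation

Put $Z:=2^{\lceil\sqrt{\log n\log\log n}\rceil}$. By a *power* we mean an integer power of $Z$ in $[n^{-2},n^2]$.

A *profile* is a sequence $b_0\ge\dots\ge b_T>0$. The number of profiles that consist of powers is at most $(T+2)^{\mathcal O(\log n/\log Z)}=Z^{\mathcal O(1)}$.

A *filter* with profile $b$ tosses an independent coin for every cube of every level $j\ge1$. The coin shows heads with probability $b_j/b_{j-1}$. A point *survives below* its ancestor $v$ if all coins on its path strictly below $v$ show heads. It *survives* if it survives below the root. Let $q(v,b)$ be the probability that some point survives below $v$.

The link between such probabilities and capacities goes back to [Lyons, 1992]. Comparisons like the following one appear in [Pemantle and Peres, 1994].

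**Lemma 17.** Let $v$ have level $j$ and let $0<t\le1$. If $t\,b_l/b_j\le b'_l/b'_j$ for all $l>j$, then $t\,q(v,b)\le q(v,b')$.

*Proof.* By concavity in $t$, we have $t(1-\prod_i(1-q_i))\le1-\prod_i(1-tq_i)$. So moving a factor from the coin of a node to the coins of its children does not decrease the survival probability. First move the factor $t$ from $v$ to its children. Then raise $t\,b_l/b_j$ to $b'_l/b'_j$ for $l=j+1,\dots,T$ in turn. Each step with $l<T$ is such a move, and the last step only raises coin probabilities. ∎

For powers $\pi\le\min\{1,W\}$, the *standard profile* has $b_l=\min\{W,\mathrm{cap}(\pi,l)\}$ for $l<T$, and $b_T=\pi$. We write $q(v,\pi,W)$ for its survival probability. We use it only at levels $j$ with $W\le\mathrm{cap}(\pi,j)$, where $b_j=W$.

For each standard profile, draw $Z^{10}$ *test filters*. Let $\hat q(v,\pi,W)$ be the fraction of them in which a point survives below $v$. By Hoeffding's inequality, with probability $1-o(1)$ all these fractions are within $Z^{-4}/2$ of their means. We assume this below.

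**Algorithm 18 (Profiles of Points).** We assign powers $W(v)\ge\pi(v)$ to the inner nodes from the top down. Let $v$ have level $j$, and let $W',\pi'$ be the numbers of its parent. For the root, let $\pi'=1$ and let $W'$ be the largest power.

1. Let $W(v)$ be the largest power $W\in[\pi',W']$ such that $\hat q(v,\pi,W)\ge Z^{-4}$ for some power $\pi\le\pi'$.
2. Let $\pi(v)$ be the largest $\pi\in\{\pi',\pi'/Z,\pi'/Z^2,\dots\}$ with $\mathrm{cap}(\pi,j+1)\ge W(v)$.

For a point $x$ with ancestors $v_0,\dots,v_{T-1}$, put $W(x):=\pi(v_{T-1})$ and
$$b(x):=(W(v_0),\dots,W(v_{T-1}),W(x)).$$

Step 1 is well defined, since $W=\pi=\pi'$ gives $\hat q=1$. Step 2 and the choice of $s_0$ ensure that
$$W'\le\mathrm{cap}(\pi',j).\tag{6}$$

**Claim 19.** There is a constant $c_2=c_2(m)$ such that every inner node $v$ satisfies the following.

1. $q(v,\pi,W')\le2Z^{-3}$ and $q(v,\pi,W(v))\le2Z^{-3}$ for all powers $\pi\le\pi'$.
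2. Neither $v$ nor an ancestor of $v$ fires before time $\pi'$, and $W(v)\le2Z^4\mu(v)$.
3. $\pi(v)\ge Z^{-c_2}\max_{x\in v}\mu(x)$.

In particular, $b(x)$ consists of powers, and $Z^{-c_2}\mu(x)\le W(x)\le\mu(x)$.

*Proof.* We use induction on the level $j$.

*Part 1.* At the root, $q(v,\pi,W')\le N/W'$. If $v$ has a parent $u$, then by (6) the coin of $v$ always shows heads. So $q(v,\pi,W')\le q(u,\pi,W(u))\le2Z^{-3}$. If $W(v)<W'$, then $ZW(v)$ was rejected in Step 1. Lemma 17 then gives
$$q(v,\pi,W(v))\le Z\,q(v,\pi,ZW(v))\le2Z^{-3}.$$

*Part 2.* The proper ancestors are covered by induction. Suppose that $v$ fires before time $\pi'$. Then $\mu(v)\ge W'$ by (6), and $\mu<\pi'$ on $v$. So there is a power $\pi<\pi'$ for which $S:=\{x\in v:\pi\le\mu(x)<Z\pi\}$ has $\pi|S|\ge W'/(ZT)$.

Under the standard profile $b$ of $(\pi,W')$, the expected number of points of $S$ that survive below $v$ is $E=\pi|S|/W'\ge1/(ZT)$. Condition on the survival of $x\in S$, and let $u$ be its ancestor at level $l\ge j$. By (5), the expected number of survivors in $S$ that branch off at $u$ is at most
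$$\frac{\pi|S\cap u|}{b_l}\le E+\frac{\mu(u)}{\mathrm{cap}(\pi,l)}\le E+1.$$
The second moment method gives $q(v,\pi,W')\ge E/(1+T(E+1))\ge1/(ZT(T+2))$. This contradicts Part 1.

Now let $\pi\le\pi'$. Every point of $v$ with $\mu(x)<\pi$ lies in an inner node strictly below $v$ that fired before time $\pi$. Such a node, at level $l$, has weight at least $\mathrm{cap}(\pi,l)$. A union bound over the maximal such nodes and the remaining points gives $q(v,\pi,W)\le\mu(v)/W$. Step 1 then yields $W(v)\le2Z^4\mu(v)$.

*Part 3.* Put $\mu^*=\max_{x\in v}\mu(x)$. By induction we may assume $\pi(v)<\pi'$. Then Step 2, Part 2 and (5) give
$$\mathrm{cap}(Z\pi(v),j+1)<W(v)\le2Z^4\,\mathrm{cap}(\mu^*,j).$$
This implies the claim once we know that $s_j^2\ge\mu^*/(2Z^4)$.

To prove the latter, suppose $s_j^2<\mu^*$, so that $\mu(v)\le1$. A node below $v$ that fired before time $\mu^*$ would have weight at least $1$ and would miss the heaviest point of $v$. This is impossible. Hence $\mu=\mu^*$ on $v$, and $|v|\le1/\mu^*$. Since $W(v)>1$, Step 1 gives $Z^{-4}/2\le\pi'|v|/W(v)\le\pi'/\mu^*$. Also $\mathrm{cap}(\pi',j)\ge W(v)>1$ by (6), so $s_j^2>\pi'$. ∎

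Call a node *safe* for a profile $b$ if $q(u,b)\le2Z^{-3}$ for all its proper ancestors $u$. This property does not depend on the outcome of any coin.

**Claim 20.** Every point $x$ is safe for $b(x)$. Moreover, let $v$ be the level-$j$ ancestor of $x$, and let $(\pi,W)$ be a pair examined at $v$ in Step 1, with $W\ge W(v)$. Then $v$ is safe for the profile that has the coin probabilities of $b(x)$ down to level $j$, and those of the standard profile of $(\pi,W)$ below.

*Proof.* In the first case put $\pi=W(x)$ and $v=x$. In both cases, normalize the profile $b$ so that $b_0$ is the number $W(\cdot)$ of the root. By (6), we have $b_l\le\mathrm{cap}(\pi,l)$ for all $l<T$, and $b_T\le\pi$. For every proper ancestor $u$ of $v$, Lemma 17 gives $q(u,b)\le q(u,\pi,W(u))$. Now use Claim 19(1). ∎

### C.3 Nested Sampling in One Pass

**Definition 21 (Local Algorithm).** Each point $x\in Y$ has a label, which initially consists of $x$ and $W(x)$. In a *round*, each $x$ requests estimates of polynomially many sums $f(v)=\sum_{y\in v}f(y)$. Here $v$ is a proper ancestor of $x$, and $f(y)\ge0$ is computed from the labels of $x$ and $y$. Then $x$ extends its label using the answers. Within a round, equal requests receive equal answers. The output is computed from requests at the root that do not depend on $x$.

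**Lemma 22.** Fix a constant $a$ and a local algorithm with $k=\mathcal O(\log\log n)$ rounds. There is a linear sketch of $Z^{\mathcal O(k)}$ bits that, with probability $1-o(1)$, yields the output of a run in which all answers $\hat f(v)$ are nonnegative and satisfy
$$|\hat f(v)-f(v)|\le\frac{f(v)}Z+Z^{-a}\mu(v)\max_{y\in v}\frac{f(y)}{\mu(y)}.\tag{7}$$

*Proof.* *The run.* For each round and each profile $b$ of powers, draw $J=Z^{\mathcal O(1)}$ new filters. Such a filter *selects* $y$ in $v$ if $y$ is the only point that survives below $v$, and $b(y)=b$. Let $\hat f(v)$ be the sum of $f(y)W(v)/(JW(y))$ over all selections in $v$ by the filters of the current round.

A filter with profile $b(y)$ lets $y$ survive below $v$ with probability $W(y)/W(v)$. Given this, another point survives with probability at most $2TZ^{-3}$, by Claim 20. So the mean of $\hat f(v)$ lies between $(1-1/Z)f(v)$ and $f(v)$. By Claim 19, each filter contributes at most $Z^{\mathcal O(1)}\mu(v)\max(f/\mu)/J$. The requests do not depend on the filters of their own round. For large $J$, Hoeffding's inequality therefore gives (7) for all of them.

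*The sketch.* A *composite filter* cuts the levels into at most $k+1$ intervals. On each interval it uses the coins of one of the filters drawn so far, test filters included. There are $Z^{\mathcal O(k)}$ composite filters.

Describe a leaf by its $T$ digits in $\{1,\dots,2^d\}$, and let $L=\mathcal O(k)$ be chosen below. For each composite filter, each set of at most $L+1$ levels and each choice of digits on these levels, count the survivors that have these digits. These counters form the sketch. It is linear and has $Z^{\mathcal O(k)}$ bits.

*Reading a node.* Given a composite filter and a node $v$, walk from the root to $v$. Keep the set $I$ of levels at which some survivor has left the path. The survivors in the current node are exactly those that agree with the path on $I$. So while $|I|\le L$, the counters show how they split at the next level.

If $|I|$ exceeds $L$, the read *fails*, and we notice this. Otherwise we learn the number of survivors in $v$. If there is exactly one, we also learn all its digits. We take $s_T$ below the precision of the coordinates, so these digits determine the point.

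*Decoding.* Let $x$ be a known survivor of a composite filter $F$, and let $v$ be its level-$j$ ancestor. To see what another filter does below $v$, read $v$ in the composite filter $F'$ that follows $F$ down to level $j$ and the other filter afterwards. We use this in two procedures.

- *Check* decides whether $b(x)$ equals a given profile $b$ of $F$. It runs Algorithm 18 along the path of $x$, trying $W$ in decreasing order. It rejects if a read fails or a number differs from $b$.
- *Label* computes the label of $x$ after a given round, provided $F$ has profile $b(x)$. For each ancestor $v$, it reads $v$ for each filter of that round whose profile $b$ agrees with $b(x)$ down to $v$. Failed reads are skipped. If a read returns a single point $y$, and Check accepts $(y,F',b)$, then $y$ counts as selected. Its previous label is computed recursively from $(y,F')$.

We start at the root, where no read fails. Each recursive call adds at most one interval. Check never accepts wrongly, and a profile that belongs to no point of $v$ selects nothing in $v$. By Claim 20, the decoder therefore reproduces the run exactly, unless the following event occurs:

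> For some composite filters $F,F'$ that agree down to a level $j$, a point $x$ that is safe for $F$ survives $F$, its level-$j$ ancestor $v$ is safe for $F'$, and reading $v$ in $F'$ fails.

Fix $F,F',j,x$, and condition on the survival of $x$. This affects only coins on the path of $x$. At each proper ancestor of $v$, a survivor of $F'$ branches off with probability at most $2Z^{-3}$, and these events are independent. So the read fails with probability at most $(2TZ^{-3})^{L+1}\le Z^{-L}$.

A safe survivor is the only survivor with probability at least $1/2$. Hence the survival probabilities of the safe points sum to at most $2$. The event thus has probability at most $Z^{\mathcal O(k)-L}$, which is $o(1)$ for a suitable $L=\mathcal O(k)$. ∎

It remains to estimate $V$ by a local algorithm. All exponents written as $\mathcal O(1)$ below are independent of $a$, and $a$ is chosen last.

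### C.4 Computing a Reference Pair

**Claim 23.** A local algorithm with $\mathcal O(\log\log n)$ rounds computes a reference pair $(w,\omega)$ for $Y$ in which $w$ is within a factor $Z^{\mathcal O(1)}$ of $\mu$.

*Proof.* Suppose $w\le Z^{\mathcal O(1)}\mu$ and $\pi\le w(x)$. Split $a_w(x,\pi)$ according to the lowest common ancestor $v$ of $x$ and $y$. By (4) and (5), the summands are at most $Z^{\mathcal O(1)}\mu(y)/\mu(v)$. By (7), one round therefore estimates $a_w(x,\pi)$ with error at most $(1+a_w(x,\pi))/Z$.

Start with $w(x)=dZ^{c_2}W(x)$. By Claims 16 and 19, this is a cover with $w(Y)\le HV$ for $H=Z^{c_2+1}$. While $H>c_0$, run the following *stage* of $t_0=\lceil4/p\rceil+4$ rounds.

> Put $w_1=w/H$. In round $t$, each point that has not stopped estimates $a_{w_t}(x,w_t(x))$. If the estimate is at least $1+1/t$, the point stops and keeps its weight. Otherwise it multiplies its weight by $\sqrt H$.

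We show that every point stops. Let $x$ take part in round $t=t_0$. Put $r=\sqrt{w(x)}$ and $\ell=(6H)^{1/p}r$. Then $\pi:=w_t(x)=r^2H^{(t-3)/2}$ satisfies $\sqrt\pi\ge\ell+3r$. Since $a_w(x,r^2)\ge1$, there are three cases.

- The points outside $B(x,\ell)$ contribute at least $1/2$ to $a_w(x,r^2)$. Their truncated weights have fallen by a factor of at most $H$, and their $\kappa$-terms have grown by a factor of at least $6H$. So $a_{w_t}(x,\pi)\ge3$.
- The points in $B(x,\ell)$ contribute at least $1/2$, and all of them have $w_t(y)\ge6\min\{w(y),r^2\}$. Again $a_{w_t}(x,\pi)\ge3$.
- Some $y\in B(x,\ell)$ has $w_t(y)<6\min\{w(y),r^2\}$. Then $y$ stopped in an earlier round. Observation 10(1) gives $a_{w_t}(x,\pi)\ge a_{w_t}(y,w_t(y))\ge1+1/(t-1)-\mathcal O(1/Z)$.

In each case $x$ stops. Weights only grow during a stage, so the result is a cover.

The points that do not stop in a given round form a packing. By Lemma 11 they weigh at most $c_1V$ before the multiplication. So the new cover weighs at most $(1+t_0c_1\sqrt H)V\le H^{2/3}V$, and we replace $H$ by $H^{2/3}$. After $\mathcal O(\log\log n)$ stages we have $w(Y)\le c_0V$. A stage changes each weight by a factor $H^{\mathcal O(1)}$, so all stages together change it by $Z^{\mathcal O(1)}$.

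Finally, let $\omega(x)$ be the largest $\pi\in\{w(x)/2,w(x)/4,\dots\}$ for which the estimate of $a_w(x,\pi)$ is below $3/4$. Then $a_w(x,\omega(x))\le1$, so $\omega\le w$ is a packing. Moreover $a_w(x,2\omega(x))\ge1/2$. These two bounds also give $1/(4N)\le\omega(x)\le1$. ∎

Let $\psi$ be the surrogate cost of this pair. By Lemma 13, it suffices to estimate $V[\psi]$.

### C.5 Reduction to Constant Depth

We use a second, independent family of shifted grids, as in [Arora, 1998]. Let $\eta_1$ be a small constant and $M$ a large integer. The side lengths are $M^{\xi-i}s_0$ for $i=0,1,\dots$, where $\xi$ is uniform in $[0,1]$. The last grid is the first one whose cubes have diameter at most $1/n$. We call these cubes *cells*. With probability $1-o(1)$, the top cell of the origin contains $Y$. From now on, means are restricted to this top cell.

For $x\in Y$, let $\mathcal Q_x$ consist of the maximal cells that miss $x$ or have diameter at most $\eta_1t_x$. Put
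$$\alpha_x(Q):=\inf_{c\in Q}\kappa(t_x/\|x-c\|)\quad\text{for }Q\in\mathcal Q_x,$$
and $\alpha_x(Q):=0$ for all other cells. Define
$$\psi_1(C):=\sum_{x\in Y}\omega(x)\,g\Big(\sum_Q\alpha_x(Q)\,C(Q)\Big).$$

**Claim 24.** For suitable constants $\eta_1$ and $M$, we have $V[\psi]\le V[\psi_1]\le V[\psi]+\eta V$ with probability at least $0.98$.

*Proof.* Clearly $\psi_1\ge\psi$. Let $C$ attain $V[\psi]$. We may assume that $C$ lies in the convex hull of $Y$.

Fix $x\in Y$ and $c\in C$. Put $\ell=\max\{t_x,\|x-c\|\}$, and let $Q\in\mathcal Q_x$ contain $c$. If $Q$ has diameter at most $\eta_1\ell$, then $\alpha_x(Q)\ge(1-p\eta_1)\kappa(t_x/\|x-c\|)$. Otherwise, the finest grid of diameter above $\eta_1\ell$ separates $x$ from $c$. This has probability at most
$$\int_0^1\min\{1,d/(\eta_1M^\xi)\}\,\mathrm d\xi,$$
which is below $\eta_1$ for large $M$. By (3), $\mathbb E[\psi_1(C)-\psi(C)]\le c_R(p+1)\eta_1\omega(Y)$. Markov's inequality gives the claim. ∎

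The *influence* of a cell $U$ is
$$\theta(U):=\sum_{x\in Y\cap U}\omega(x)\sum_{Q\text{ child of }U}\alpha_x(Q).$$
The inner sum is $\mathcal O(\kappa(t_x/\mathrm{diam}\,U))$, and it vanishes unless $\mathrm{diam}\,U>\eta_1t_x$. Summing it over the cells that contain both $x$ and $y$ gives $\mathcal O(\kappa(t_x/\|x-y\|))$, by a geometric series. So Lemma 11 provides a constant $\Gamma\ge1$ with
$$\sum_U\theta(U)\,\omega(U)\le\Gamma\,\omega(Y).\tag{8}$$

*Sums over cells.* Let $U$ meet $Y$. Let $j$ be the largest level with $s_j>T^2\,\mathrm{diam}\,U$, or $0$ if there is none. By the definition of $Y$, the set $Y\cap U$ lies in a single level-$j$ node $U^+$. We request sums over $U$ at $U^+$. Each node equals $U^+$ for at most $\mathrm{polylog}(n)$ cells.

By (5), the summands of $\theta(U)$ are at most $Z^{\mathcal O(1)}\mu(x)/\mu(U^+)$. So (7) gives an estimate $\hat\theta(U)$ with error at most $(1+\theta(U))/Z$.

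Call $U$ *light* if it misses $Y$ or if $\hat\omega(U)<\hat w(U^+)/Z$. By (7), a light cell that meets $Y$ has $\omega(U)\le2w(U^+)/Z$. So all light cells together have weight $o(V)$. If $U$ is not light, then every sum over $U$ of a function $f=\mathcal O(\omega)$ is estimated with error $\mathcal O(\omega(U)/Z)$.

*Hubs and anchors.* Let $\delta$ and $\gamma$ be small constants, and put $h:=\lceil3\Gamma/(\delta\gamma)\rceil$. Let $\Theta(U)$ be the sum of $\hat\theta$ over $U$ and its ancestors. A cell $U$ is *live* if $\Theta(U)<h\gamma$ and neither $U$ nor an ancestor is light. A point is live if all its cells are live. By (8) and Markov's inequality, the points that are not live weigh at most $\delta\omega(Y)+o(V)$.

A *hub* is the top cell, or a live cell at which $\lfloor\Theta/\gamma\rfloor$ is larger than at its parent. Every path contains at most $h$ hubs. An *anchor* is a child of a hub.

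Let $Q$ be a child of a live cell, and let $S$ be the smallest anchor that contains $Q$. Put
$$\tilde C(Q):=\begin{cases}C(S)&\text{if }Q=S,\\ C(S)\,\hat\omega(Q)/\hat\omega(S)&\text{otherwise,}\end{cases}$$
where $\hat\omega(Q)$ is requested as a sum over the parent of $Q$. In other words, we pretend that the means inside an anchor are spread like $\omega$. Define
$$\psi_2(C):=\sum_{x\text{ live}}\omega(x)\,g\Big(\sum_Q\alpha_x(Q)\,\tilde C(Q)\Big).$$
After one round, each point knows its hubs and all coefficients of its term. The next claim is an energy argument in the spirit of [Frieze and Kannan, 1999].

**Claim 25.** For suitable constants $\delta$ and $\gamma$, every $C$ satisfies $|\psi_1(C)-\psi_2(C)|\le\eta(|C|+V)$. Hence $|V[\psi_1]-V[\psi_2]|\le4\eta V$.

*Proof.* Consider the measure $\sigma:=\omega+C$, of total mass $|\sigma|$. For cells with $\sigma(Q)>0$, put $\zeta(Q):=\omega(Q)/\sigma(Q)$. The anchors with $\zeta<\delta$ cover $\omega$-weight at most $\delta|\sigma|$. Their points, together with the points that are not live, cause an error of at most $2R^2\delta|\sigma|+o(V)$.

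Now let $S$ be an anchor with $\zeta(S)\ge\delta$. Let $\mathcal B(S)$ be the set of live cells that have children, are not hubs, and have $S$ as their smallest anchor. This set is empty or a subtree rooted at $S$. Let $\mathcal P(S)$ be the partition of $S$ into the maximal cells not in $\mathcal B(S)$. Define the signed measure
$$\nu_S:=C-\frac{C(S)}{\omega(S)}\,\omega=\sigma-\frac{\omega}{\zeta(S)}.$$
Since $C(S)\le\omega(S)/\delta$, every child $Q$ of a cell $U\in\mathcal B(S)$ satisfies
$$|C(Q)-\tilde C(Q)|\le|\nu_S(Q)|+\mathcal O(\omega(U)/Z).$$
Children of hubs have no error. By the Lipschitz property of $g$ and by (8), the remaining points cause an error of at most
$$o(V)+c_R\sum_S\sum_{U\in\mathcal B(S)}\theta(U)\sum_{Q\text{ child of }U}|\nu_S(Q)|.$$

Each such $Q$ is a union of parts of $\mathcal P(S)$. Along a path in $\mathcal B(S)$, the number $\lfloor\Theta/\gamma\rfloor$ keeps the value it has at the parent of $S$. So the influences on this path sum to at most $2\gamma$. The triple sum is therefore at most
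$$2\gamma\sum_S\sum_{P\in\mathcal P(S)}|\nu_S(P)|\le\frac{2\gamma}\delta\sum_S\sum_{P\in\mathcal P(S)}\sigma(P)\,|\zeta(P)-\zeta(S)|.\tag{9}$$

Along the cells of a point drawn from $\sigma/|\sigma|$, the values of $\zeta$ form a martingale in $[0,1]$. Its increments are orthogonal, and the sets $\mathcal B(S)$ are disjoint. Hence
$$\sum_S\sum_{P\in\mathcal P(S)}\sigma(P)\,(\zeta(P)-\zeta(S))^2\le|\sigma|.$$
Also $\sum_S\sigma(S)\le h|\sigma|$. By Cauchy–Schwarz, (9) is at most $2\gamma\sqrt h\,|\sigma|/\delta$. For fixed $\delta$, we have $\gamma\sqrt h\to0$ as $\gamma\to0$. Since $|\sigma|\le|C|+c_0V$, it suffices to choose first $\delta$ and then $\gamma$ small enough. ∎

### C.6 Evaluation

**Claim 26.** With $h$ further rounds, a local algorithm estimates $V[\psi_2]$ up to an additive error $\eta V$.

*Proof.* The function $\psi_2$ depends only on the numbers $n_S=C(S)$ of means in the anchors, and it is nonincreasing in each of them. The term of $x$ involves only children of hubs that contain $x$.

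For a hub $U$, let $\Sigma_U$ be the sum of $n_S$ over its children. Call a vector $(n_S)$ of nonnegative integers *feasible* if, for every anchor $S$, the numbers $\Sigma_U$ of the maximal hubs $U\subseteq S$ add up to at most $n_S$. Every $C$ gives a feasible vector. Conversely, given a feasible vector, place the surplus of each anchor anywhere in that anchor. This gives a multiset with the same total and no larger cost. So we may optimize over feasible vectors, and entries up to $2n$ suffice.

Fix the numbers at the children of the hubs strictly above a hub $U$. There are polynomially many choices for them, and we suppress them in the notation. Let $F_U(l)$ be the least total cost of the live points in $U$, over feasible numbers inside $U$ with $\Sigma_U\le l$. Then $0\le F_U\le R^2\omega(U)$, and
$$V[\psi_2]=\min_l\max\{l,F_{\mathrm{top}}(l)\}.$$

We estimate these tables from the bottom up, one generation of hubs per round. The estimate for $U$ is truncated to $[0,2R^2\hat\omega(U)]$ and becomes part of the labels of the points in $U$.

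To compute $F_U$, try all numbers $n_S$ for the $M^d$ children of $U$. The cost of the live points that lie in no further hub is a sum over $U$ of a function $\mathcal O(\omega)$. For each child $S$, with maximal hubs $U_i\subseteq S$ and estimated tables $F_i$, it remains to evaluate
$$\min\Big\{\sum_iF_i(l_i):\ \sum_il_i\le n_S\Big\}.\tag{10}$$
For a set $I$ of these hubs, consider the partial Lagrangian relaxation
$$\min_{\substack{(l_i)_{i\in I}\\ \sum_Il_i\le n_S}}\ \max_{\beta\ge0}\ \Big[\sum_{i\in I}F_i(l_i)+\sum_{i\notin I}\min_l\big(F_i(l)+\beta l\big)-\beta\Big(n_S-\sum_{i\in I}l_i\Big)\Big].\tag{11}$$
By weak duality, (11) is at most (10).

The inner maximum is the value of a linear program in which each $i\notin I$ chooses a distribution over $l$, subject to one budget constraint. At an optimal vertex, at most one $i$ randomizes. Giving it $l_i=0$ yields an integral solution and costs at most $3R^2\omega(U_i)$ more. So if $I$ consists of the $\ell$ heaviest hubs, or of all hubs when there are fewer, then (11) is within $3R^2\omega(S)/\ell$ of (10).

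We therefore take the maximum of (11) over all sets $I$ of at most $\ell$ cells, where $\ell$ is a large constant. Cells that are not among the $U_i$ contribute nothing. The variable $\beta$ can be restricted to the multiples of $n^{-4}$ in $[0,n^2]$, at a loss of $o(\omega(U))$.

The first two sums in (11) have one term $e_i=\mathcal O(\omega(U_i))$ for each hub. We request them together as one sum over $U$, with $f(y)=\omega(y)e_i/\hat\omega(U_i)$ for $y\in U_i$. There are polynomially many such requests, and each has error $\mathcal O(\omega(U)/Z)$.

Thus each hub $U$ adds an error of at most $(3R^2/\ell+o(1))\,\omega(U)$ to the errors of the tables below it. The total error is at most $h(3R^2/\ell+o(1))\,\omega(Y)$. This is below $\eta V$ for large $\ell$. ∎

*Proof of Theorem 5.* Claims 23 and 26 describe a local algorithm with $k=\mathcal O(\log\log n)$ rounds. By Lemma 22, a linear sketch of $Z^{\mathcal O(k)}=s(n)$ bits simulates it. By Theorem 4, Lemma 13 and Claims 15, 24, 25 and 26, the output is within a factor $1\pm\epsilon$ of $V(X/\sqrt\lambda)$ with probability at least $0.97-o(1)$.

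It remains to account for memory. Storing $G$ takes $\mathcal O(D\log n)$ bits. We generate the coins as in [Indyk, 2006]. By linearity, the counters do not change if the final points arrive in depth-first order. In this order they are computed in space $s(n)$ by a machine that reads $n^{\mathcal O(1)}$ random bits once. The generator of [Nisan, 1992] reproduces the distribution of the final state up to error $o(1)$, from a seed of $\mathcal O(s(n)\log n)$ bits. The decoder uses the counters but not the coins.

The decoder does not store labels. It recomputes an entry whenever it is needed, so its memory stays within $s(n)$. The recursion branches $Z^{\mathcal O(1)}$ ways in the rounds of Claim 23, and polynomially many ways in constantly many rounds. Hence it takes polynomial time. ∎

## D Proof of Theorem 6 and Corollary 7

We count $N$ exactly and put $E_K=0$ for $K\ge N$. If $K<N$, then two points share a nearest mean, so $\mathrm{km}_K\ge1/2$. By Lemma 2, $n^{-m}/2\le\mathrm{OPT}_K/K\le n^4$.

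Put $\eta=\epsilon/3$. Apply Theorem 5 to every integer power $\lambda$ of $1+\eta$ in $[n^{-m-1},n^5]$, and take medians of $\mathcal O(\log n)$ copies. With probability $1-1/n$, after rescaling, this gives numbers $V_\lambda$ with
$$V(X/\sqrt\lambda)\le V_\lambda\le(1+\eta)V(X/\sqrt\lambda).$$
Define
$$E_K:=\min\{\lambda V_\lambda:\ V_\lambda\le(1+\epsilon)K\}.$$
For each $\lambda$, some solution has at most $V_\lambda$ means and cost at most $\lambda V_\lambda$. This gives the lower bound on $E_K$. For the upper bound, choose $\lambda$ with $\mathrm{OPT}_K\le\lambda K\le(1+\eta)\mathrm{OPT}_K$. Then $V_\lambda\le(1+\eta)K$, and so $E_K\le(1+\eta)^2\mathrm{OPT}_K$. The bounds on memory and time were shown at the end of Appendix C. This proves Theorem 6.

For the corollary, put $K'=\lfloor(1+\epsilon)K\rfloor$. Then
$$\mathrm{OPT}_{K'}+\lambda K'\le E_K+(1+\epsilon)\lambda K\le(1+\epsilon)(\mathrm{OPT}_K+\lambda K).$$
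Minimize the middle expression over $K\le N$, and report it together with $K'$. ∎

## E Proof of Theorem 8

*Part 1.* We reduce from Boolean Hidden Hypermatching. Alice has $z\in\{0,1\}^\nu$, where $2t$ divides $\nu$. Bob has a partition of the indices into $t$-tuples, and one bit for each tuple. Either every bit equals the parity of $z$ on its tuple, or none does. Deciding which case holds takes $\Omega(\nu^{1-1/t})$ bits of one-way communication [Verbin and Yu, 2011]. We combine an odd-cycle gadget, like the one used for Max-Cut by [Kogan and Krauthgamer, 2015], with the edge vectors of [Awasthi et al., 2015].

For each index $i$ and each $e\in\{0,1\}$, Alice joins a vertex $(i,e)$ to a vertex $(i,e\oplus z_i)'$. For a tuple $(i_1,\dots,i_t)$ with bit $\beta$, Bob joins $(i_l,e)'$ to $(i_{l+1},e)$ for $l<t$. He also joins $(i_t,e)'$ to $(i_1,e\oplus\beta)$ by a new path of length two. With $\ell=2t+1$, the graph consists either of cycles of length $\ell$ or of cycles of length $2\ell$.

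Represent each of its $N=\Theta(\nu)$ edges by the sum of the unit vectors of its ends, and put $K=N/2$. If the cycles are even, pairing adjacent edges costs $N/2$.

Suppose the cycles are odd. A cluster of $s$ edges with $a$ adjacent pairs costs $2(s-1)-2a/s$. Here $a\le s$, and $a\le2$ if $s=3$. So its cost plus $1.2$ is at least $1.2s$, unless it is a pair of adjacent edges, for which this sum is $1.1s$. Each odd cycle has an edge that is in no such pair. Hence, with $\epsilon=1/(20\ell)$, any $(1+\epsilon)K$ clusters cost at least
$$1.1N+0.1N/\ell-0.6(1+\epsilon)N=(1+2.8\epsilon)N/2.$$

The cost of a partition is a positive combination of squared distances. Fix in advance a $\pm1$ matrix with $\mathcal O(\log N)$ rows that preserves the squared distances between all possible edge vectors within $1\pm\epsilon/4$, up to a common factor [Achlioptas, 2003]. The images have coordinates in $\{-2,0,2\}$, and the required estimate still separates the two cases.

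*Part 2.* We reduce from the index problem, which needs $\Omega(K)$ bits [Kremer et al., 1999]. Put $B=\lceil4K^m\rceil$. Alice has $z\in\{0,1\}^K$ and inserts the points $(2i-z_i)B$. Bob has an index $i$ and inserts $2iB+1$.

If $z_i=0$, then $\mathrm{OPT}_K\le1$. Otherwise the $K+1$ points have mutual distances at least $B-1$, and Lemma 2 gives $\mathrm{OPT}_K\ge K^{1-m}(B-1)^2/2>4$. ∎
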